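# Exact realization of maximal monotone operators on separable Hilbert spaces by Hammerstein integral inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a separable real Hilbert space. A monotone Hammerstein integral inclusion whose right-hand side depends affinely on a vector of $H$ defines a monotone operator on $H$, its *response*. We prove that every maximal monotone operator on $H$ is exactly the response of a scalar inclusion in $L^\infty(0,1)$, with a bounded skew-symmetric kernel and one fixed nonlinearity of obstacle type. If $H=\mathbb R^n$, the same holds in $L^p$, with a kernel of class $L^p$, for every $p>n$. Inclusions in $L^2$ do not suffice: the normal cone operator of the semidefinite cone of order $m$ has a realization in $L^2$ if and only if $m\le5$. Finally, the responses built in $L^2$ from a single maximal monotone scalar nonlinearity approximate all maximal monotone operators on separable Hilbert spaces, in the resolvent sense, if and only if that nonlinearity is neither quasisymmetric nor a horizontal or vertical line.

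**Keywords:** Hammerstein integral inclusion; Maximal monotone maps; Realization; Nonnegative factorization; Quasisymmetric function

## 1 Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and let $f(t,\cdot)$ be a maximal monotone graph in $\mathbb R\times\mathbb R$ for each $t\in\Omega$. Given a kernel $k$ and a function $w$, the Hammerstein integral inclusion asks for functions $u,v$ such that

$$u(t)+\int_\Omega k(t,s)v(s)\,d\mu(s)=w(t),\qquad v(t)\in f\big(t,u(t)\big)\quad\text{a.e.}\tag{1.1}$$

If $K$ denotes the integral operator and $F$ the superposition operator of $f$, this reads

$$w\in u+KFu.\tag{1.2}$$

Much of the iterative theory starts from (1.2) and assumes only that $F$ and $K$ are monotone. Following Chidume and Zegeye [7], one takes $w=0$ and looks for a zero of the monotone operator

$$T(u,v)=(Fu-v)\times(Kv+u).\tag{1.3}$$

The following result, which needs no continuity, was obtained in this way.

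**Theorem 1.1** (Bello, Omojola and Yahaya [3]) *Let $F$ and $K$ be maximal monotone operators that are defined on a whole real Hilbert space and bounded on bounded sets. If $0\in u+KFu$ is solvable, then an explicit regularized iteration for $T$, with summable inertial coefficients and suitably small step sizes, converges strongly to a zero of $T$.*

The passage from (1.1) to (1.3) discards two facts: $K$ is linear, and $F$ acts on one real variable at a time. We ask how much is lost by discarding them. The standard motivation for the subject is that many problems can be put in the form (1.1), so we are also asking *which monotone problems are Hammerstein integral inclusions*.

To make the question precise, let a vector $x$ of a Hilbert space $H$ enter the right-hand side through a function $b:\Omega\to H$, and measure the conjugate quantity:

$$u+Kv=w+\langle b(\cdot),x\rangle,\qquad v\in Fu,\qquad y=y_0+\int_\Omega b\,v\,d\mu.\tag{1.4}$$

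We call the relation $x\mapsto y$ the *response*. In network terms, it is the characteristic seen at the ports of a passive linear network loaded with scalar resistors. Every response is monotone when $K$ is. We prove three results in the converse direction.

1. Every maximal monotone operator on a separable Hilbert space is exactly such a response, with $u\in L^\infty(0,1)$, $v\in L^1(0,1)$, a bounded skew-symmetric kernel and a fixed obstacle nonlinearity. On $\mathbb R^n$, any $L^p$ with $p>n$ can be used (Theorem 3.1).
2. No finite $p$ works in all dimensions. In $L^2$, the normal cone operator of the semidefinite cone of order $m$ is realizable exactly when $m\le5$ (Theorem 3.3).
3. For approximation in $L^2$, a single nonlinearity suffices if and only if it is neither quasisymmetric nor a horizontal or vertical line (Theorem 3.5). Thus $\sinh u$ suffices, and $u^3$ does not.

The linear model for this question is Darlington's synthesis of passive impedances [8]. Networks of monotone scalar elements go back to Minty [16]. Eaves and Lemke [10] related piecewise linear systems to finite complementarity problems, without requiring monotonicity. More recently, Furuya, Korolev and Yaguchi [13] approximated maximal monotone operators by means of nonexpansive encoder–decoder maps, and van Waarde, Scellier and Nguyen [18] studied which maps can be approximated by resistive networks with monotone elements. To our knowledge, the three results above are new. Their proofs owe most to Yannakakis' correspondence between lifted descriptions and nonnegative factorizations [20], which we recall in Sect. 4.

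## 2 Preliminaries

Throughout, $H\ne\{0\}$ is a separable real Hilbert space, $H\times H$ has the Hilbert product norm, and $p'$ is the exponent conjugate to $p$. For $\gamma=(x,y)$ and $\gamma'=(x',y')$, put

$$q(\gamma,\gamma')=\langle x-x',y-y'\rangle .$$

An operator $A:H\to2^H$ is monotone if $q\ge0$ on pairs of points of its graph $\operatorname{Gr}A$. We use the following standard facts [2].

* A monotone $A$ is maximal if and only if $I+A$ is onto (Minty's theorem). Its resolvent $J_A=(I+A)^{-1}$ is then nonexpansive.
* An everywhere defined continuous monotone map is maximal monotone, and so is its sum with any maximal monotone operator.

All measure spaces are Borel subsets of Euclidean spaces with $\sigma$-finite Borel measures. This includes countable sets with counting measure, and it makes $L^r(\Omega)$ separable for $r<\infty$.

**Definition 2.1** Let $1<p\le\infty$. A *Hammerstein system in $L^p$* consists of a measure space $\Omega$, maximal monotone graphs $f(t,\cdot)\subset\mathbb R\times\mathbb R$, a bounded linear monotone operator $K:L^{p'}\to L^p$, a bounded linear operator $B:H\to L^p$, and elements $w\in L^p$, $y_0\in H$. For $u\in L^p$ and $v\in L^{p'}$, write $v\in Fu$ if $v(t)\in f(t,u(t))$ a.e. The *response* of the system is

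$$\mathcal Rx=\{y_0+B^*v:\ v\in Fu \text{ and } u+Kv=w+Bx\text{ for some }u\},$$

where $\langle B^*v,x\rangle=\int v\,Bx\,d\mu$. The system is a *realization* of $A$ if $\mathcal R=A$.

The obstacle graph $\beta$ is defined by

$$v\in\beta(u)\iff u\le0,\quad v\ge0,\quad uv=0.$$

**Lemma 2.2** *If $(u,v)$ and $(u',v')$ produce the points $\gamma,\gamma'\in\operatorname{Gr}\mathcal R$, then*

$$q(\gamma,\gamma')=\int_\Omega(u-u')(v-v')\,d\mu+\big\langle K(v-v'),v-v'\big\rangle.\tag{2.1}$$

*Hence $\mathcal R$ is monotone. If $A$ is maximal monotone and $\operatorname{Gr}A\subset\operatorname{Gr}\mathcal R$, then $\mathcal R=A$.*

*Proof* Subtract the two equations and pair the result with $v-v'$. In (2.1), the integrand and the last term are nonnegative. □

The next lemma is a form of the lurking isometry argument of linear realization theory [1].

**Lemma 2.3** *A maximal monotone operator $A$ has a realization in $L^2$ if and only if there are a measure space, graphs $f(t,\cdot)$, and functions $u_\gamma,v_\gamma\in L^2$ with $v_\gamma\in Fu_\gamma$, such that*

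$$q(\gamma,\gamma')=\int(u_\gamma-u_{\gamma'})(v_\gamma-v_{\gamma'})\,d\mu,\qquad\gamma,\gamma'\in\operatorname{Gr}A.\tag{2.2}$$

*Proof* Given a realization, choose a solution $(u_\gamma,v_\gamma)$ for each $\gamma$. Adjoin a second copy of $\Omega$ on which $f$ is the identity and both functions equal $((K+K^*)/2)^{1/2}v_\gamma$. Then (2.1) becomes (2.2).

Conversely, fix $o=(x_o,y_o)\in\operatorname{Gr}A$. Let $\Lambda\subset H^2\times(L^2)^2$ be the closed span of the vectors

$$\lambda_\gamma=(x-x_o,\ y-y_o,\ u_\gamma-u_o,\ v_\gamma-v_o),\qquad\gamma=(x,y)\in\operatorname{Gr}A.$$

Let $P_x,P_y,P_u,P_v$ be the coordinate maps on $\Lambda$, and put $C=P_y^*P_x-P_u^*P_v$. By (2.2), the form $\langle C\lambda,\lambda\rangle$ vanishes at every $\lambda_\gamma$ and every $\lambda_\gamma-\lambda_{\gamma'}$. By polarization it vanishes on $\Lambda$.

Identify $\Lambda$ with $\ell^2(J)$. Adjoin $J$ to $\Omega$, with counting measure and the graph $\{0\}\times\mathbb R$. Define

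$$K(v,\lambda)=(-P_u\lambda,\ P_u^*v+C\lambda),\quad Bx=(0,P_y^*x),\quad w=(u_o,\ P_u^*v_o-P_y^*x_o),\quad y_0=y_o.$$

The operator $K$ is bounded and skew. The functions $(u_\gamma,0)$ and $(v_\gamma,\lambda_\gamma)$ solve the inclusion with input $x$ and give the output $y$. Lemma 2.2 completes the proof. □

The next two lemmas concern nonnegative factorizations of the kernel $\langle\xi,\eta\rangle^2$.

**Lemma 2.4** *There are nonnegative vectors $\varphi_\xi,\psi_\eta\in\ell^2$ such that $\langle\varphi_\xi,\psi_\eta\rangle=\langle\xi,\eta\rangle^2$ for all $\xi,\eta\in\mathbb R^5$.*

*Proof* Every line through the origin meets one of the five four-dimensional cubes $\{\xi\in[-1,1]^5:\xi_i=1\}$. On each line choose one such point $\xi$. Choose also a decreasing chain of closed dyadic subcubes of that cube which contain $\xi$, one from each generation $j\ge0$. It suffices to define $\varphi_\xi$ at these points and put $\varphi_{r\xi}=r^2\varphi_\xi$.

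Call a dyadic cube *stopping for $\eta$* if $\langle\cdot,\eta\rangle$ does not take both positive and negative values on it, but does so on its parent when it has one. A chain contains at most one stopping cube. The chain of $\xi$ contains one whenever $\langle\xi,\eta\rangle\ne0$.

A hyperplane meets $O(2^{3j})$ dyadic subcubes of generation $j$ of a four-dimensional cube. Hence there are $O(2^{3j})$ stopping cubes of generation $j$, and $|\langle\cdot,\eta\rangle|=O(2^{-j}|\eta|)$ on each of them.

Index the coordinates by triples $(Q,e,e')$, where $Q$ is a dyadic cube, say of generation $j$, and $e,e'$ are vertices of $Q$. If $Q$ belongs to the chain of $\xi$, write $\xi=\sum_e\lambda_ee$ as a convex combination of its vertices and set

$$\varphi_\xi(Q,e,e')=2^{-j/4}\lambda_e\lambda_{e'}.$$

If $Q$ is stopping for $\eta$, set

$$\psi_\eta(Q,e,e')=2^{j/4}\langle e,\eta\rangle\langle e',\eta\rangle\ge0.$$

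All other coordinates are zero. Then $\|\varphi_\xi\|^2\le\sum_j2^{-j/2}$, and $\|\psi_\eta\|^2$ is at most a constant times $|\eta|^4\sum_j2^{3j+j/2-4j}$. Both sums are finite. A stopping cube in the chain of $\xi$ contributes exactly $\langle\xi,\eta\rangle^2$ to the inner product, and no other cube contributes. □

**Lemma 2.5** *Let $1<p<\infty$ and $d\in\mathbb N$. Assume either that $p=2$ and $d\ge4$, or that $d>2\max\{p,p'\}$. Put $Z=L^p(\Omega)\times L^{p'}(\Omega)$. Then there are no nonnegative $\varphi_\xi\in Z^*$ and $\psi_\eta\in Z$ such that*

$$\langle\varphi_\xi,\psi_\eta\rangle=\langle\xi,\eta\rangle^2\quad\text{for all unit vectors }\xi,\eta\in\mathbb R^{d+2}.$$

*Proof* The first step is a standard smoothing estimate for averages over paraboloids (compare [17]). For $(z,\tau)\in\mathbb R^d\times\mathbb R$, let

$$(Sg)(z,\tau)=\int_{\mathbb R^d}g\big(z-\zeta,\tau-|\zeta|^2\big)e^{-\pi|\zeta|^2}\,d\zeta .$$

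We claim that

$$S,\ \partial_\tau S,\ \partial_\tau^2S\ \text{ are bounded on }L^r(\mathbb R^{d+1})\text{ for }r\in\{p,p'\}.\tag{2.3}$$

The operator $S$ is convolution with a probability measure. Its Fourier multiplier is

$$M(\theta,\lambda)=(1+2i\lambda)^{-d/2}\exp\Big(-\frac{\pi|\theta|^2}{1+2i\lambda}\Big),\qquad |M(\theta,\lambda)|\le(1+4\lambda^2)^{-d/4}.$$

For $p=2$ and $d\ge4$, the claim follows from Plancherel's theorem.

In the other case, take a smooth dyadic partition of unity $\{\vartheta_j(\lambda)\}_{j\ge0}$. For $l=1,2$, the multiplier $\lambda^l\vartheta_jM$ is the Fourier transform of a measure of total variation $O(4^j)$, and its supremum is $O(4^j2^{-jd/2})$. By the Riesz–Thorin theorem, its norm on $L^r$ is $O(4^j2^{-jd/\max\{p,p'\}})$. These norms are summable, which proves (2.3).

The next step is to average a supposed factorization. Extend it by homogeneity to all $\xi,\eta$. Write $\varphi_{z,\tau}$ for $\varphi_\xi$ with $\xi=(1,z,\tau-|z|^2)$, and $\psi_{z,\tau}$ for $\psi_\eta$ with $\eta=(-\tau-|z|^2,2z,1)$. Then

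$$\langle\varphi_{z,\tau},\psi_{z',\tau'}\rangle=\big(\tau-\tau'-|z-z'|^2\big)^2.\tag{2.4}$$

Keep the family $\varphi$ fixed. The triples $(z',\tau',\psi)$ for which $\psi\ge0$ satisfies (2.4) for all $(z,\tau)$ form a closed subset of the Polish space $\mathbb R^{d+1}\times Z$, and this set projects onto $\mathbb R^{d+1}$. Such a set has a Lebesgue measurable selection, by the Jankov–von Neumann theorem [15, Theorem 18.1]. We may therefore assume that $\psi$ is a Borel function outside a Borel null set.

Put $\chi=0$ on that null set, and elsewhere put

$$\chi(z,\tau)=\frac{e^{-|z|^2-\tau^2}}{1+\|\psi_{z,\tau}\|}.$$

Let $\bar\chi=S\chi$ and $G=S(\chi\psi)$, the latter defined by a Bochner integral. Then $G\ge0$, $\bar\chi>0$ a.e., and (2.4) gives

$$\big\langle\varphi_{z,\tau},G(z,\tau')\big\rangle=(\tau-\tau')^2\,\bar\chi(z,\tau')\qquad\text{for all }z,\tau,\tau'.\tag{2.5}$$

The final step is to differentiate (2.5). Each of the two components of $\chi\psi$ lies in $L^r(\mathbb R^{d+1}\times\Omega)$ for its own exponent $r$. By (2.3) and Fubini's theorem, so do the corresponding components of $G$, $\partial_\tau G$ and $\partial_\tau^2G$. The derivative of a Sobolev function vanishes a.e. on its zero set. Applying this twice in the variable $\tau$, we obtain, in each component,

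$$\partial_\tau G=\partial^2_\tau G=0\quad\text{a.e. on }\{G=0\}\subset\mathbb R^{d+1}\times\Omega.\tag{2.6}$$

For almost every $z$, we have $G(z,\cdot)\in W^{2,1}_{\rm loc}(\mathbb R;Z)$ and $\bar\chi(z,\cdot)\in W^{2,1}_{\rm loc}(\mathbb R)$. Pass to their $C^1$ representatives. By continuity, these still satisfy $G\geq0$ and (2.5). By Fubini's theorem, we can choose such a $z$, and then $\tau$, so that

* $\bar\chi(z,\tau)>0$;
* $\tau$ is a Lebesgue point of $\partial_\tau^2G(z,\cdot)$;
* (2.6) holds at $(z,\tau)$ for almost every point of $\Omega$.

Let $\varphi=\varphi_{z,\tau}$. By (2.5), $\langle\varphi,G(z,\tau)\rangle=0$. Both factors are nonnegative, so $G(z,\tau)$ vanishes a.e. where $\varphi>0$. By (2.6), $\varphi$ also annihilates $\partial_\tau G(z,\tau)$ and $\partial^2_\tau G(z,\tau)$. Taylor's formula with integral remainder now gives

$$\langle\varphi,G(z,\tau+h)\rangle=o(h^2)\quad\text{as }h\to0.$$

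By (2.5), the left side equals $h^2\bar\chi(z,\tau+h)$. This contradicts $\bar\chi(z,\tau)>0$. □

**Definition 2.6** (Beurling and Ahlfors [4]) A continuous strictly increasing function $f:\mathbb R\to\mathbb R$ is *quasisymmetric* if, for some $M\ge1$,

$$\frac1M\le\frac{f(s+h)-f(s)}{f(s)-f(s-h)}\le M\qquad\text{for all }s\in\mathbb R,\ h>0.$$

**Lemma 2.7** *Let $f$ be a maximal monotone graph in $\mathbb R\times\mathbb R$. There is a constant $C>0$ such that*

$$q(P_1,P_2)\le C\big(q(P_1,P_0)+q(P_0,P_2)\big)\qquad\text{for all }P_0,P_1,P_2\in\operatorname{Gr}f\tag{2.7}$$

*if and only if $f$ is quasisymmetric or its graph is a horizontal or vertical line.*

*Proof* By Minty's theorem, the graph is a curve parametrized homeomorphically by $u+v\in\mathbb R$. If $P_0$ is not between $P_1$ and $P_2$ on this curve, then (2.7) holds with $C=1$. Otherwise, let $h_i$ and $g_i$ be the absolute horizontal and vertical increments from $P_0$ to $P_i$. Then (2.7) reads

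$$(h_1+h_2)(g_1+g_2)\le C(h_1g_1+h_2g_2).$$

On a horizontal or vertical line, both sides vanish. If $f$ is quasisymmetric and, say, $h_1\le h_2$, then $g_1\le Mg_2$. So $C=2(1+M)$ works.

Conversely, (2.7) implies

$$h_1>0\ \text{ and }\ h_2\le h_1/(2C)\quad\Longrightarrow\quad g_2\le2Cg_1.\tag{2.8}$$

Taking $g_1=0$ shows that a horizontal segment of the graph continues past each of its endpoints. If there is such a segment, the graph is therefore a horizontal line. The same argument applies to vertical segments.

In the remaining case, $f$ is continuous and strictly increasing on an open interval, and is unbounded near any finite endpoint of that interval. By (2.8), there is no finite endpoint. Divide $[s,s+h]$ into $N=\lceil2C\rceil$ equal parts, with nodes $s_0,\dots,s_N$. Applying (2.8) successively to the points over $s-h,s_i,s_{i+1}$ gives

$$f(s+h)-f(s-h)\le(1+2C)^N\big(f(s)-f(s-h)\big).$$

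The reflected argument gives the other bound in Definition 2.6. □

## 3 Main theorems

**Theorem 3.1** *Let $A$ be a maximal monotone operator on a separable real Hilbert space $H$. Let $p=\infty$, or let $H=\mathbb R^n$ and $n<p<\infty$. Then there exist*

$$k\in L^p\big((0,1)^2\big)\ \text{ with }\ k(t,s)=-k(s,t),\qquad w\in L^p(0,1),\qquad b\in L^p(0,1;H),\qquad y_0\in H$$

*with the following property. For $x,y\in H$, we have $y\in Ax$ if and only if the inclusion*

$$u(t)+\int_0^1k(t,s)v(s)\,ds=w(t)+\langle b(t),x\rangle,\qquad v(t)\in\beta\big(u(t)\big)\quad\text{a.e.}\tag{3.1}$$

*has a solution $u\in L^p$, $v\in L^{p'}$ with $y=y_0+\int_0^1b(t)v(t)\,dt$.*

*Proof* Let $\Gamma=\operatorname{Gr}A$. Translating $\Gamma$ changes only $w$ and $y_0$, so we assume that $o=(0,0)\in\Gamma$ and take $y_0=0$. Put

$$c(\gamma)=\langle x,y\rangle,\qquad[\gamma,\gamma']=\langle y,x'\rangle+\langle x,y'\rangle,\qquad\sigma(\gamma,\gamma')=\langle y,x'\rangle-\langle x,y'\rangle.$$

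Both bilinear forms have norm at most one, and

$$q(\gamma,\gamma')=c(\gamma)+c(\gamma')-[\gamma,\gamma'],\qquad c(\gamma)-c(\gamma')=\tfrac12[\gamma-\gamma',\gamma+\gamma'].$$

The first step is to decompose $q$ along a tree. Let $\mathcal P_0=\{\Gamma\}$. By separability, there are successively finer countable partitions $\mathcal P_j$, $j\ge1$, of $\Gamma$ into nonempty sets of diameter at most $2^{-j}$. Let $\mathcal T$ be the disjoint union of the $\mathcal P_j$ with $j\ge1$, and let $\hat Q$ denote the parent of $Q\in\mathcal T$.

Choose points $\gamma_Q=(x_Q,y_Q)\in Q$, with $\gamma_\Gamma=o$. For a function $h$ on $\Gamma$, write

$$D_Qh=h(\gamma_Q)-h(\gamma_{\hat Q}),\qquad d_Q=\gamma_Q-\gamma_{\hat Q},\qquad b_Q=y_Q-y_{\hat Q}.$$

Sums over $Q\ni\gamma$ run over the cells of $\mathcal T$ that contain $\gamma$, in order of level. For continuous $h$, telescoping gives

$$\sum_{Q\ni\gamma}D_Qh=h(\gamma)-h(o),\qquad\sum_{Q\ni\gamma}d_Q=\gamma.\tag{3.2}$$

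For $\gamma'\in\Gamma$, define

$$q_Q(\gamma')=\inf_{\gamma\in Q}q(\gamma,\gamma'),\qquad g_Q=q_Q-q_{\hat Q}.$$

By monotonicity, $q_Q$ vanishes on $Q$. In particular $q_\Gamma=0$. Since $q$ is continuous, it follows that

$$g_Q\ge0,\qquad g_Q=0\ \text{on }Q,\qquad\sum_{Q\ni\gamma}g_Q(\gamma')=q(\gamma,\gamma').\tag{3.3}$$

The second step is to estimate these quantities. For $Q\in\mathcal P_j$, let $r_Q$ be $1$ plus the supremum of $\|\gamma\|$ over the cell of level one that contains $Q$. Put $\rho_Q=2^{-j}r_Q^2$. Then

$$\|d_Q\|\le2\rho_Q,\qquad|D_Qc|\le2\rho_Q.$$

Suppose that $j\ge2$, and let $Q'$ be $Q$ or $\hat Q$. The function

$$q_{Q'}(\cdot)-q(\gamma_{\hat Q},\cdot)=\inf_{\gamma\in Q'}\big\{c(\gamma)-c(\gamma_{\hat Q})-[\gamma-\gamma_{\hat Q},\cdot\,]\big\}$$

is $2^{1-j}$-Lipschitz, and its modulus at $o$ is at most $2^{1-j}r_Q$. Hence $g_Q$ is $4\rho_Q$-Lipschitz and $g_Q(o)\le4\rho_Q$.

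If $j=1$, then $g_Q-c=\inf_{\gamma\in Q}\{c(\gamma)-[\gamma,\cdot\,]\}$ is $r_Q$-Lipschitz, and $g_Q(o)\le\rho_Q$. In both cases $g_Q$ is continuous, and

$$g_Q(o)\le4\rho_Q,\qquad|D_Rg_Q|\le8\rho_Q\rho_R\qquad(Q,R\in\mathcal T).$$

The third step is to construct a discrete inclusion. Define

$$\kappa_{QR}=\tfrac12\big(D_Rg_Q-D_Qg_R+\sigma(d_Q,d_R)\big),\qquad w_Q=-\tfrac12\big(g_Q(o)+D_Qc\big).$$

The matrix $\kappa$ is skew-symmetric, and

$$|\kappa_{QR}|\le10\rho_Q\rho_R,\qquad|w_Q|\le3\rho_Q,\qquad\|b_Q\|\le2\rho_Q.\tag{3.4}$$

Fix $\gamma=(x,y)\in\Gamma$. By (3.2) and (3.3),

$$\begin{aligned}2\sum_{R\ni\gamma}\kappa_{QR}&=g_Q(\gamma)-g_Q(o)-D_Qq(\gamma,\cdot)+\sigma(d_Q,\gamma)\\&=g_Q(\gamma)-g_Q(o)-D_Qc+[d_Q,\gamma]+\sigma(d_Q,\gamma)\\&=g_Q(\gamma)+2w_Q+2\langle b_Q,x\rangle.\end{aligned}$$

Put $U_Q=-\frac12g_Q(\gamma)$ and $V_Q=\mathbf 1_Q(\gamma)$. Using (3.2) and (3.3) again, we obtain

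$$U_Q+\sum_R\kappa_{QR}V_R=w_Q+\langle b_Q,x\rangle,\qquad V_Q\in\beta(U_Q),\qquad\sum_Qb_QV_Q=y.\tag{3.5}$$

The final step is to transfer (3.5) to $(0,1)$. We need weights $\omega_Q>0$ such that

$$(\rho_Q/\omega_Q)_{Q\in\mathcal T}\in\ell^p,\qquad\sum_{Q\ni\gamma}\omega_Q<\infty\quad\text{for each }\gamma\in\Gamma.\tag{3.6}$$

If $p=\infty$, take $\omega_Q=\rho_Q$.

If $H=\mathbb R^n$ and $n<p<\infty$, we use particular partitions from the start. Monotonicity gives $\|\gamma-\gamma'\|\le|(x+y)-(x'+y')|$ on $\Gamma$. Let $\mathcal P_j$ consist of the nonempty preimages, under $(x,y)\mapsto x+y$, of the half-open grid cubes of side $2^{-j}/\sqrt n$. Each cell of level one then contains at most $2^{nj}$ cells of level $j$. Number the cells of level one, and fix $\varepsilon\in(n/p,1)$. For $Q\in\mathcal P_j$ inside the $i$th cell of level one, put $\omega_Q=2^{i+\varepsilon j}\rho_Q$. The two conditions in (3.6) hold because $\varepsilon p>n$ and $\varepsilon<1$.

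Partition $(0,1)$, up to a null set, into intervals $I_Q$ of lengths $\ell_Q>0$. Put $\alpha_Q=\ell_Q^{-1/p}/\omega_Q$, where $1/\infty=0$. For $t\in I_Q$ and $s\in I_R$, set

$$k(t,s)=\alpha_Q\alpha_R\kappa_{QR},\qquad w(t)=\alpha_Qw_Q,\qquad b(t)=\alpha_Qb_Q.$$

By (3.6), the function $a$ that equals $\alpha_Q\rho_Q$ on $I_Q$ belongs to $L^p$. By (3.4),

$$|k(t,s)|\le10a(t)a(s),\qquad |w|\le3a,\qquad \|b\|\le2a.$$

So the data have the stated integrability, and the integral operator $K:L^{p'}\to L^p$ is bounded. By Fubini's theorem, $\langle Kv,v\rangle=0$ for all $v\in L^{p'}$.

Given $\gamma=(x,y)\in\Gamma$, let $u=\alpha_QU_Q$ and $v=V_Q/(\alpha_Q\ell_Q)$ on $I_Q$. Then

$$\|v\|_{p'}^{p'}=\sum_{Q\ni\gamma}\omega_Q^{p'}<\infty.$$

By (3.5), these functions satisfy (3.1) and $\int bv=y$. The equation itself shows that $u\in L^p$. Thus the graph of the response contains $\Gamma$, and Lemma 2.2 gives equality. □

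*Remark 1* If $H=\mathbb R^n$ and $p=\infty$, the functions $k,w,b$ can be taken continuous. Use the partitions and weights constructed for a finite exponent, so that $\rho_Q/\omega_Q\to0$ along $\mathcal T$. Replace the constant $\alpha_Q$ by $\phi_Q/\omega_Q$, where $\phi_Q$ is the tent function of height one on $I_Q$, and take $v=2\omega_QV_Q/\ell_Q$ on $I_Q$. The series for $k,w,b$ then converge uniformly, and $v\in L^1$.

**Corollary 3.2** *Let $\mathcal F$ and $\mathcal K$ be maximal monotone operators on a separable real Hilbert space $H$. There are a bounded skew-symmetric kernel $k$, bounded functions $w:(0,1)\to\mathbb R$ and $b_1,b_2:(0,1)\to H$, and a point $z_0\in H$ with the following property. For every $g\in H$, the solutions of $g\in z+\mathcal K\mathcal Fz$ are exactly the points $z=z_0+\int b_1v$, where $(u,v)\in L^\infty\times L^1$ solves*

$$u(t)+\int_0^1k(t,s)v(s)\,ds=w(t)+\langle b_2(t),g\rangle,\qquad v(t)\in\beta\big(u(t)\big)\quad\text{a.e.}$$

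*Proof* Form $T$ from $\mathcal F$ and $\mathcal K$ as in (1.3). It is the sum of $\mathcal F\times\mathcal K$ and a bounded skew operator, so it is maximal monotone. Apply Theorem 3.1 to $T^{-1}$, and take the input $(0,g)$. □

We now turn to realizations in Hilbert space. On the symmetric $m\times m$ matrices with the trace inner product, let $N_m$ be the normal cone operator of the negative semidefinite cone:

$$\operatorname{Gr}N_m=\{(-Y,X):\ X\succeq0,\ Y\succeq0,\ \langle X,Y\rangle=0\}.$$

It is maximal monotone, and $N_1=\beta$.

**Theorem 3.3**

(i) *The operator $N_m$ has a realization in $L^2$ if and only if $m\le5$.*

(ii) *If $1<p<\infty$ and $m>2\max\{p,p'\}+2$, then $N_m$ has no realization in $L^p$.*

*The negative assertions in* (i) *and* (ii) *hold for every operator whose graph contains $(0,0)$ and the points $(0,\xi\xi^T)$, $(-\eta\eta^T,0)$ for all unit vectors $\xi,\eta\in\mathbb R^m$.*

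*Proof* Let $m\le5$, and regard $\mathbb R^m$ as a subspace of $\mathbb R^5$. For $\gamma=(-Y,X)\in\operatorname{Gr}N_m$, choose finite decompositions $X=\sum\xi_i\xi_i^T$ and $Y=\sum\eta_i\eta_i^T$. With the vectors of Lemma 2.4, put

$$v_\gamma=\sum_i\varphi_{\xi_i}\ge0,\qquad u_\gamma=-\sum_i\psi_{\eta_i}\le0.$$

For $\gamma'=(-Y',X')$, we have $\langle v_\gamma,u_{\gamma'}\rangle=-\langle X,Y'\rangle$. Taking $\gamma'=\gamma$ shows that $v_\gamma\in\beta(u_\gamma)$ in each coordinate. Expanding both sides shows that (2.2) holds. Lemma 2.3 gives a realization in $L^2$.

For the negative assertions, suppose that a system in $L^p$ produces all the listed points. Choose one solution for each point, and subtract from each the solution chosen for $(0,0)$. Denote the differences by $(u_\xi,v_\xi)$ for the points $(0,\xi\xi^T)$, and by $(u^\eta,v^\eta)$ for the points $(-\eta\eta^T,0)$.

The value of $q$ between $(0,0)$ and any listed point is zero. So (2.1) yields

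$$u_\xi v_\xi=u^\eta v^\eta=0\ \text{ a.e.},\qquad\langle Kv_\xi,v_\xi\rangle=\langle Kv^\eta,v^\eta\rangle=0.$$

The zeros of a nonnegative quadratic form are a subspace, so the form of $K$ also vanishes at $v_\xi-v^\eta$. Applying (2.1) to $(0,\xi\xi^T)$ and $(-\eta\eta^T,0)$ gives

$$\langle\xi,\eta\rangle^2=\int_\Omega\big(-v_\xi u^\eta-u_\xi v^\eta\big)\,d\mu.$$

The integrand is nonnegative, and at almost every point at most one of its two terms is nonzero. Therefore

$$\langle\xi,\eta\rangle^2=\int_\Omega\big(|v_\xi||u^\eta|+|u_\xi||v^\eta|\big)\,d\mu.$$

This contradicts Lemma 2.5 with $d=m-2$, $\varphi_\xi=(|v_\xi|,|u_\xi|)$ and $\psi_\eta=(|u^\eta|,|v^\eta|)$. □

**Corollary 3.4** *Let $1<p\le\infty$. Every maximal monotone operator on every finite-dimensional Hilbert space has a realization in $L^p$ if and only if $p=\infty$.*

*Proof* Combine Theorem 3.1 with Theorem 3.3(ii). □

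For a fixed maximal monotone graph $f$ in $\mathbb R\times\mathbb R$, an *$f$-system* is a Hammerstein system in $L^2$ with $f(t,\cdot)=f$ for all $t$.

**Theorem 3.5** *For a maximal monotone graph $f$ in $\mathbb R\times\mathbb R$, the following are equivalent.*

(a) *$f$ is not quasisymmetric, and its graph is not a horizontal or vertical line.*

(b) *For every separable $H$ and all points $\gamma_i=(x_i,y_i)\in H\times H$, $1\le i\le N$, with $q(\gamma_i,\gamma_j)>0$ for $i\ne j$, there is an $f$-system whose response is an everywhere defined Lipschitz map taking each $x_i$ to $y_i$. The system can be taken on a bounded interval, with a step function as kernel.*

(c) *For every maximal monotone operator $A$ on a separable $H$, there are $f$-systems with maximal monotone responses $A_N$ such that $J_{A_N}z\to J_Az$ for all $z\in H$.*

*Proof* (a)⇒(b). A *labelling* is a map $\pi$ from $\{1,\dots,N\}$ to $\operatorname{Gr}f$. Writing $\pi(l)=(u_l,v_l)$, associate with it the symmetric matrix with zero diagonal

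$$M^\varepsilon_\pi(l,l')=(u_l-u_{l'})(v_l-v_{l'})+\varepsilon(v_l-v_{l'})^2.$$

By Lemma 2.7, for every $C>0$ there are points $P_0,P_1,P_2$ that violate (2.7). For $i<j$, let $\pi_{ij}$ send $i$ to $P_1$, $j$ to $P_2$, and all other indices to $P_0$. The matrix $M^0_{\pi_{ij}}/q(P_1,P_2)$ has entries $1$ at $(i,j)$ and $(j,i)$, and all its other entries lie in $[0,1/C]$.

For large $C$, these matrices are therefore a basis of the symmetric matrices with zero diagonal, and $\mathbf q=(q(\gamma_l,\gamma_{l'}))$ has positive coordinates in this basis. Fix such $P_0,P_1,P_2$.

Let $\pi_i$ send $i$ to $P_1$ and all other indices to $P_2$. By continuity, for small $\varepsilon>0$ the matrix $\mathbf q-\varepsilon\sum_iM^\varepsilon_{\pi_i}$ is a positive combination of the $M^\varepsilon_{\pi_{ij}}$. Thus

$$\mathbf q=\sum_\pi\mu_\pi M_\pi^\varepsilon,\qquad\mu_\pi>0,$$

where $\pi$ runs over the indexed family of all $\pi_{ij}$ and $\pi_i$.

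Let $\Omega$ be an interval divided into subintervals $I_\pi$ of lengths $\mu_\pi$, and let $W\subset L^2(\Omega)$ be the space of functions that are constant on each $I_\pi$. Define $u_l,v_l\in W$ by $(u_l,v_l)=\pi(l)$ on $I_\pi$, and put $z_l=u_l+\varepsilon v_l$. Then $v_l\in Fu_l$ and

$$q(\gamma_l,\gamma_{l'})=\langle z_l-z_{l'},v_l-v_{l'}\rangle.\tag{3.7}$$

Since $q(P_1,P_2)>0$, the points $P_1$ and $P_2$ have different second coordinates. The values on the intervals $I_{\pi_l}$ then show that the functions $v_l-v_1$, $l\ge2$, are linearly independent. Let $W_0$ be their span. Choose a bounded linear map $B:H\to W$ and a linear map $S_0:W_0\to W$ such that

$$B^*(v_l-v_1)=y_l-y_1,\qquad S_0(v_l-v_1)=B(x_l-x_1)-(z_l-z_1).$$

By (3.7), the form $\langle S_0v,v\rangle$ vanishes at every $v_l-v_{l'}$, and hence on $W_0$. If $\Pi$ is the orthogonal projection of $W$ onto $W_0$, then

$$S=S_0\Pi-(S_0\Pi)^*(I-\Pi)$$

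is a skew extension of $S_0$ to $W$.

Let $K$ equal $S+\varepsilon I$ on $W$ and zero on $W^\perp$. This is a monotone integral operator whose kernel is a step function. Put $w=u_1+Kv_1-Bx_1$ and $y_0=y_1-B^*v_1$. Then $(u_l,v_l)$ produces $\gamma_l$ for every $l$.

The restriction $F_W$ of $F$ to $W\times W$ is maximal monotone on $W$. So $F_W^{-1}+S+\varepsilon I$ is maximal monotone and strongly monotone, and has an everywhere defined Lipschitz inverse. The response therefore contains the Lipschitz map

$$x\mapsto y_0+B^*\big(F_W^{-1}+S+\varepsilon I\big)^{-1}(w+Bx).$$

This map is maximal monotone, so it equals the response by Lemma 2.2.

(b)⇒(c). Choose a dense sequence of distinct points $(x_i,y_i)$ in $\operatorname{Gr}A$. By Minty's theorem, the points $z_i=x_i+y_i$ are dense in $H$. For $N\ge2$ and $\delta=1/N$, put

$$x_i^\delta=(1-\delta)x_i+\delta y_i,\qquad y_i^\delta=\delta x_i+(1-\delta)y_i.$$

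For $i\ne j$,

$$\langle x_i^\delta-x_j^\delta,y_i^\delta-y_j^\delta\rangle\ge\delta(1-\delta)\big(\|x_i-x_j\|^2+\|y_i-y_j\|^2\big)>0.$$

Let $A_N$ interpolate the first $N$ of these pairs, as in (b). For $N\ge i$, we have $J_{A_N}z_i=x_i^\delta$, which tends to $x_i=J_Az_i$. Resolvents are nonexpansive, so the convergence extends to all of $H$.

(c)⇒(a). If (a) fails, then (2.7) holds with some $C\ge2$. Every nonnegative quadratic form satisfies the corresponding inequality with constant $2$. By (2.1), inequality (2.7) therefore holds on the graph of the response of every $f$-system, with the same $C$.

Apply this to the points $(J_{A_N}z,z-J_{A_N}z)$ and pass to the limit. It follows that (2.7) holds on the graph of every $A$ that can be approximated as in (c). For $A=\beta$, it fails at $P_1=(-1,0)$, $P_0=(0,0)$, $P_2=(0,1)$. □

*Remark 2* Let $f=\operatorname{Sign}$, the subdifferential of the absolute value. The inclusions constructed in (b) then satisfy all the hypotheses of Theorem 1.1, once the right-hand side is absorbed into $K$. So the responses of the integral inclusions covered by [3] already approximate every maximal monotone operator on a separable Hilbert space.

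## 4 Representations for comparison

We recall the closest earlier representation theorems. They were not used in the proofs.

**Theorem 4.1** (Fitzpatrick [12]) *If $A$ is maximal monotone, there is a lower semicontinuous convex function $\Phi$ on $H\times H$ such that $\Phi(x,y)\ge\langle x,y\rangle$, with equality exactly on $\operatorname{Gr}A$.*

Here the nonlinear object depends on $A$ and is a function of two vector variables. In Theorem 3.1, the nonlinearity is the same scalar graph for every $A$, and only the linear data vary. Taking barycentres of points of the graph is a classical device in monotone extension theorems such as that of Debrunner and Flor [9]. Used directly, it would make $v$ a point mass on $\operatorname{Gr}A$. The tree in our proof replaces that point mass by an integrable function.

**Theorem 4.2** (Yannakakis [20]) *For a polytope of positive dimension, the least number of inequalities in a lifted linear description equals the nonnegative rank of its slack matrix.*

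Gouveia, Parrilo and Thomas [14] extended this to lifts by finite-dimensional cones. Lemma 2.3 is an analogue for monotone operators, with $q$ in place of the slack matrix.

**Theorem 4.3** (Fawzi [11]) *The cone of positive semidefinite $3\times3$ matrices has no lift by a finite product of second-order cones.*

Braun, Fiorini, Pokutta and Steurer [5] also showed that certain semidefinite programs cannot be approximated by small linear programs. These obstructions concern finitely many constraints. Theorem 3.3 allows a continuum of scalar constraints and arbitrary monotone nonlinearities, and its obstruction comes from the integrability of the solutions.

## 5 Examples

*Example 1* The subdifferential of the Euclidean norm on $\mathbb R^n$, a test operator in [3], has a realization in $L^2$. Let $\Omega$ be the unit sphere, with the invariant measure normalized so that $\int|\langle t,x\rangle|\,d\mu(t)=|x|$. Take $f=\operatorname{Sign}$, $K=0$, $w=0$, $y_0=0$ and $(Bx)(t)=\langle t,x\rangle$. The response is $x/|x|$ at $x\ne0$, and the closed unit ball at $x=0$.

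*Example 2* On the symmetric $6\times6$ matrices, let $A$ be the subdifferential of $X\mapsto\max\{\lambda_{\max}(X),0\}$. Like the operator in Example 1, it is maximal monotone and everywhere defined, and has bounded range. Its graph contains the points listed in Theorem 3.3. Hence this operator on $\mathbb R^{21}$ has no realization in $L^2$. By Theorem 3.1, it has one in $L^p$ for every $p>21$.

*Example 3* The graphs $\operatorname{Sign}s$, $\max\{s,0\}$, $\tanh s$, $1-e^{-s}$ and $\sinh s$ satisfy condition (a) of Theorem 3.5. For $\sinh$, take $s=h\to\infty$ in Definition 2.6. The powers $|s|^{r}\operatorname{sgn}s$, $r>0$, are quasisymmetric, so they do not satisfy (a).

With the activation $\varsigma=(I+f^{-1})^{-1}$, the finite systems in Theorem 3.5(b) take the form

$$v=\varsigma\big((I-K)v+w+Bx\big).$$

These are the monotone equilibrium networks of Winston and Kolter [19], in a diagonally weighted inner product. Theorem 3.5 therefore identifies the activations for which such networks, with output $y_0+B^*v$, approximate every maximal monotone operator in the resolvent sense.

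## 6 Conclusion

We have shown that every maximal monotone operator on a separable Hilbert space is the response of a scalar Hammerstein integral inclusion in $L^\infty$. We close with four observations.

1. In the $L^1$–$L^\infty$ duality used by Brézis and Browder [6], and with the obstacle graph allowed, the classical inclusion (1.1) is as general as the abstract inclusion (1.2) with two maximal monotone operators on a separable Hilbert space.
2. Exact realization requires leaving Hilbert space, even for a bounded operator on $\mathbb R^{21}$. Approximate realization does not.
3. The least dimension in which some maximal monotone operator has no realization in $L^2$ lies between $2$ and $21$. We have not determined it, and we do not claim that the condition $p>n$ in Theorem 3.1 is sharp.
4. The kernel in Theorem 3.1 is built from the whole graph of $A$. The theorem describes the scope of the Hammerstein form and does not by itself give a faster iteration.
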